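# Diversity is a Variance: A Short Proof of the Bias-Variance-Diversity Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a three-sentence proof of the bias-variance-diversity decomposition of Wood et al. (2023). Draw one ensemble member at random. Its expected loss has *two* bias-variance decompositions, according to what is held fixed. In one, the terms are the noise, the average bias and the average variance. In the other, *the bias is the ensemble risk and the variance is the diversity*. The theorem says that the two totals agree. The argument has no intermediate lemma, covers the same losses and training schemes as the original, and also applies to mixtures of experts. For Bregman divergences we give a separate proof, directly from the definition, which passes through neither the bias-variance nor the ambiguity decomposition.

## 1. Introduction

An ensemble often predicts better than its typical member, and the gain is usually credited to disagreement among the members. Wood et al. (2023) turned this explanation into an identity. If a loss has an additive bias-variance decomposition, and the members are combined by the centroid of that loss, then

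$$
\textbf{expected risk}=\textbf{noise}+\textbf{average bias}+\textbf{average variance}-\textbf{diversity}.
$$

**Motivation:** The original proof has two stages. It derives an *ambiguity decomposition* for a fixed ensemble, then averages it and substitutes a bias-variance decomposition into one of its terms. The result looks like a new kind of formula, with one extra term of the opposite sign. We would like to read it off the hypothesis in a single stage.

**Summary of our Results:** Move diversity to the other side:

$$
0+\textbf{expected risk}+\textbf{diversity}\;=\;\textbf{noise}+\textbf{average bias}+\textbf{average variance}.
$$

*Each side is now noise plus bias plus variance, for the same randomly drawn member.* This proves the main theorem of Wood et al. (our Theorem 2). Changing how the member is drawn gives a decomposition for learnt gates (Corollary 3), a case they left for future work. Their theorem for Bregman divergences follows from one regrouping of the definition (Theorem 4).

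The earlier proof of the general theorem is already short, and ours uses the same instances of the hypothesis. The saving there is one of structure, and is modest. The saving for Bregman divergences is larger. None of our proofs relies on an outside result beyond elementary probability and convexity.

## Notation

| Symbol | Description |
|---|---|
| $(X,Y)$ | Test input and label, with $Y\in\mathcal Y$ |
| $D$ | All randomness in training, independent of $(X,Y)$ |
| $\ell(y,q)$ | Loss of prediction $q$ against label $y$ |
| $q_i=q_i(X;D)$ | Prediction of member $i$, for $i=1,\dots,m$ |
| $Y^*$ | Bayes prediction, $\arg\min_z\mathbb E_{Y\mid X}[\ell(Y,z)]$ |
| $\mathring q_i$ | Centroid of member $i$, $\arg\min_z\mathbb E_D[\ell(z,q_i)]$ |
| $\bar q$ | Centroid combiner, $\arg\min_z\frac1m\sum_i\ell(z,q_i)$ |
| $I$ | Uniform index in $\{1,\dots,m\}$, independent of $(X,Y,D)$ |
| $\mathbb E$ | Expectation over everything random |

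As in the original statement, the minimisers are taken to be well defined and measurable. All members may depend on all of $D$, so any dependence between them is allowed.

## 2. Problem Statement: What Would a Simpler Proof Be?

**What should the proof achieve?** We ask for three things:

1. it should cover the whole theorem, with no added convexity, smoothness, or independence between members;
2. it should not quote an ambiguity decomposition, since that is half of the work; and
3. it should have fewer intermediate steps.

**Known results for particular losses:** For squared loss, Krogh and Vedelsby (1994) wrote the ensemble loss as the average member loss minus an *ambiguity*, the spread of the members around their mean. Ueda and Nakano (1996) decomposed the expected loss using covariances, and Brown et al. (2005) related the two formulas. Heskes (1998) gave the ambiguity decomposition for the KL-divergence.

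**Known results for general losses:** Pfau (2013) gave a standalone proof of the bias-variance decomposition for Bregman divergences. Gupta et al. (2022) developed its conditional form and studied i.i.d. ensembles. Wood et al. (2023) treated arbitrary ensembles, under any loss with an additive decomposition. Theirs is the shortest earlier proof of the general theorem that we know.

**Our approach:** We make the member index a random variable, on the same footing as the training data. The centroids $\mathring q_i$ and $\bar q$ are then two conditional centroids of one prediction, $q_I$.

## 3. A Very Short Reminder of the Hypothesis

Losses take values in $[0,\infty]$ and satisfy $\ell(y,y)=0$, and a constant label is its own Bayes prediction. Wood et al. use this convention when they drop the noise term in their Appendix B.2. Appendix A below shows that it loses no generality.

**Definition 1 (Additive bias-variance decomposition).** *A loss has an additive bias-variance decomposition if, for an independent label $U$ and prediction $Q$,*

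$$
\mathbb E\,\ell(U,Q)=\underbrace{\mathbb E\,\ell(U,U^*)}_{\text{noise}}+\underbrace{\ell(U^*,\mathring Q)}_{\text{bias}}+\underbrace{\mathbb E\,\ell(\mathring Q,Q)}_{\text{variance}},\tag{1}
$$

*where $U^*=\arg\min_z\mathbb E\,\ell(U,z)$ is the Bayes prediction and $\mathring Q=\arg\min_z\mathbb E\,\ell(z,Q)$ is the centroid.*

This is Definition 2 of Wood et al. at a single input. As in their paper, it is a property of the loss, and the randomness in $Q$ may have any source. A particular loss may need moment conditions. We invoke (1) only for constant labels and for the distributions that define $Y^*$, $\mathring q_i$ and $\bar q$.

## 4. One Prediction, Two Decompositions

### 4.1 Diversity as the Variance of a Random Member

Expectation over $I$ is the average $\frac1m\sum_i$, so the theorem can be written as follows.

**Theorem 2 (Bias-variance-diversity decomposition; Wood et al., 2023, Theorem 5).** *If $\ell$ has an additive bias-variance decomposition, then*

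$$
\underbrace{\mathbb E\,\ell(Y,\bar q)}_{\text{expected risk}}
+\underbrace{\mathbb E\,\ell(\bar q,q_I)}_{\text{diversity}}
=\underbrace{\mathbb E\,\ell(Y,Y^*)}_{\text{noise}}
+\underbrace{\mathbb E\,\ell(Y^*,\mathring q_I)}_{\text{average bias}}
+\underbrace{\mathbb E\,\ell(\mathring q_I,q_I)}_{\text{average variance}}.\tag{2}
$$

The identity holds in $[0,\infty]$, and also at each fixed input. Subtracting the diversity, when it is finite, gives the original form.

The proof, in Appendix B, equates the totals of the two rows below. Each row is Equation (1) for the pair $(Y,q_I)$.

| Held fixed | Still random | Noise | Bias | Variance |
|---|---|---|---|---|
| $X,I$ | $Y,D$ | $\ell(Y,Y^*)$ | $\ell(Y^*,\mathring q_I)$ | $\ell(\mathring q_I,q_I)$ |
| $X,Y,D$ | $I$ | $0$ | $\ell(Y,\bar q)$ | $\ell(\bar q,q_I)$ |

**The sign of diversity is explained.** Average variance and diversity are both variances of $q_I$. They have opposite signs in the usual formula because they belong to different rows.

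**Dependent training needs no separate treatment.** The first row looks at one member at a time, and the second fixes all the members. Neither uses any property of their joint distribution.

### 4.2 What if the Members are Gated?

A mixture of experts has weights $w_i=w_i(X;D)\ge0$, summing to one, which vary with the input and are learnt from data. To cover this case, we let the gate draw the member.

**Corollary 3 (Gated ensembles).** *Suppose $\ell$ has an additive bias-variance decomposition. Equation (2) holds with $\mathbb P(I=i\mid X,Y,D)=w_i$ and*

$$
\bar q=\arg\min_z\sum_i w_i\,\ell(z,q_i),\qquad
\mathring q_i=\arg\min_z\mathbb E_D[w_i\,\ell(z,q_i)].
$$

*At an input where $\mathbb E_D[w_i]=0$, the choice of $\mathring q_i$ is immaterial.*

The diversity is now $\mathbb E\sum_i w_i\,\ell(\bar q,q_i)$, which still does not involve the label.

## 5. A Direct Proof for Bregman Divergences

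To use Theorem 2 for a given loss, one must first establish (1). For Bregman divergences, which include the squared, Poisson and KL losses, that stage can be skipped as well.

### 5.1 The Setting

Let $\phi$ be strictly convex on a convex set $\mathcal Y\subseteq\mathbb R^k$, and differentiable on its relative interior $\operatorname{ri}(\mathcal Y)$. For $a\in\mathcal Y$ and $b\in\operatorname{ri}(\mathcal Y)$, put

$$
B_\phi(a,b)=\phi(a)-\phi(b)-\langle a-b,\nabla\phi(b)\rangle\;\ge 0.
$$

**Theorem 4 (Bregman case; Wood et al., 2023, Theorem 13).** *Suppose that $q_i$, $Y^*$, $\mathring q_i$ and $\bar q$ lie in $\operatorname{ri}(\mathcal Y)$ and satisfy*

$$
Y^*=\mathbb E_{Y\mid X}[Y],\qquad
\nabla\phi(\mathring q_i)=\mathbb E_D[\nabla\phi(q_i)],\qquad
\nabla\phi(\bar q)=\frac1m\sum_i\nabla\phi(q_i).\tag{3}
$$

*Then (2) holds with $\ell=B_\phi$.*

The label may lie on the boundary of $\mathcal Y$, as a one-hot label does.

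### 5.2 Why the Terms Cancel

Fix the input and write $\psi(q)=B_\phi(Y^*,q)$. The proof, in Appendix C, expresses the terms through this one function. When all are finite, they are:

| Term | Value |
|---|---|
| Expected risk minus noise | $\mathbb E\psi(\bar q)$ |
| Diversity | $\mathbb E\psi(q_I)-\mathbb E\psi(\bar q)$ |
| Average bias | $\mathbb E\psi(\mathring q_I)$ |
| Average variance | $\mathbb E\psi(q_I)-\mathbb E\psi(\mathring q_I)$ |

The first two rows sum to $\mathbb E\psi(q_I)$, and so do the last two.

## 6. Discussion of Related Work

### 6.1 What Has Been Removed?

Wood et al. first specialise the hypothesis to a finite pool of models and rearrange it into an ambiguity decomposition (their Proposition 3 and Appendix B.2). They then integrate that identity, expand the average member risk, and substitute. A further argument addresses dependent training (their Appendix C.1). Our proof is one chain of two equalities. Since nothing is subtracted, there is also no finiteness to check.

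For Bregman divergences they import Pfau's decomposition, which rests on a centroid lemma and two expansions, and combine it with a Bregman ambiguity decomposition. Appendix C replaces this whole chain with one calculation.

### 6.2 What Has Been Borrowed?

That ambiguity is a variance over the members goes back to Krogh and Vedelsby (1994). The second row of the table in Section 4.1 is the specialisation in Appendix B.2 of Wood et al., read as a conditioning. Applying a bias-variance decomposition conditionally and then averaging appears in Gupta et al. (2022, Section 4). The random member is the Gibbs predictor of PAC-Bayesian analysis (see Germain et al., 2015). What we add is the choice of two conditionings whose totals are exactly the two sides of (2).

The regrouping in Appendix C is the standard mixed form of a Bregman divergence, used in this context by Heskes (2025). Writing a Bregman variance as a Jensen gap is due to Banerjee et al. (2005) and, for the variance of predictions, Gruber and Buettner (2023). We apply these devices to all five ensemble terms at once.

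The weighted centroid in Corollary 3 is the one Wood et al. use for weighted voting (their Appendix C.2). Jacobs (1997) analysed mixtures of experts through variances and covariances, and Veselý and Jitaru (2026) apply weighted ambiguity decompositions to them.

### 6.3 Could One Row Suffice?

Neither row in Section 4.1 implies (2) alone. Take the 0/1 loss on $\{0,1\}$, with $Y=1$.

- With three constant members $0,0,1$, Equation (1) holds in the first row. The left side of (2) is $4/3$ and the right side is $2/3$.
- With one member that predicts $0$ with probability $2/3$, Equation (1) holds in the second row. The left side of (2) is $2/3$ and the right side is $4/3$.

So neither use of the hypothesis can be deleted from the proof.

## 7. Conclusion

The bias-variance-diversity decomposition computes the expected loss of a random member twice. Fixing the member gives noise, average bias and average variance. Fixing everything else gives ensemble risk and diversity. Since the argument does not need the member to be drawn uniformly, it covers learnt gates as well.

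## Appendix A. Further Explanations

The convention of Section 3 comes down to one requirement: a constant label is its own Bayes prediction.

**The rest of the convention follows.** Let $\ell$ be any real-valued loss that meets this requirement and satisfies (1). Let $c$ be the centroid of a constant prediction $q$. For a constant label $y$, Equation (1) reads

$$
\ell(y,q)=\ell(y,y)+\ell(y,c)+\ell(c,q).
$$

Taking $y=c$ gives $\ell(c,c)=0$, so $\ell(c,q)\ge0$. Taking $y=q$ gives $\ell(q,c)=-\ell(c,q)\le0$. The two minimising properties now give

$$
0\le\ell(c,q)\le\ell(q,q)\le\ell(q,c)\le0.
$$

Hence $\ell(q,q)=0$ for every $q$, and so $\ell\ge0$.

**The theorem is false without the requirement.** The function $\ell(y,q)=(y+q)^2$ satisfies (1) for square-integrable variables, with $U^*=-\mathbb EU$ and $\mathring Q=-\mathbb EQ$. For $m=1$ and $Y=q_1=1$, the left side of (2) is $0$ and the right side is $4$.

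## Appendix B. Proofs for Section 4

**Theorem 2.** *If $\ell$ has an additive bias-variance decomposition, then (2) holds.*

**Proof.** Given $(X,I)$, the prediction $q_I$ is a function of $D$, hence independent of $Y$; the Bayes prediction is $Y^*$ and the centroid is $\mathring q_I$. Given $(X,Y,D)$, the label is constant, hence independent of $q_I$; the Bayes prediction is $Y$ and the centroid is $\bar q$. Applying (1) under each conditioning and averaging,

$$
\mathbb E\big[\ell(Y,Y^*)+\ell(Y^*,\mathring q_I)+\ell(\mathring q_I,q_I)\big]
=\mathbb E\,\ell(Y,q_I)
=\mathbb E\big[0+\ell(Y,\bar q)+\ell(\bar q,q_I)\big].\qquad\blacksquare
$$

**Corollary 3.** *Equation (2) also holds with the gated index and weighted centroids of Section 4.2.*

**Proof.** Given $X=x$ and $I=i$, the law of $(Y,D)$ is the product

$$
P(\mathrm dy\mid x)\times\frac{w_i(x;\delta)\,P_D(\mathrm d\delta)}{\mathbb E_D[w_i(x;D)]}.
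$$

So $Y$ and $q_I$ are independent, with Bayes prediction $Y^*$ and centroid $\mathring q_i$. Given $(X,Y,D)$, the index has law $(w_i)$, so the centroid is $\bar q$. The display in the previous proof therefore applies unchanged. $\blacksquare$

## Appendix C. Proofs for Section 5

**Theorem 4.** *Under (3), Equation (2) holds with $\ell=B_\phi$.*

**Proof.** Fix the input. All five terms are non-negative, so the identity can be integrated over $X$ afterwards. Translate the domain and add a constant to $\phi$ so that $Y^*=0$ and $\phi(0)=0$. This preserves the divergences and (3). With

$$
\psi(b)=B_\phi(0,b)=\langle b,\nabla\phi(b)\rangle-\phi(b)\ge0,
$$

the definition of the divergence reads

$$
B_\phi(a,b)=\phi(a)+\psi(b)-\langle a,\nabla\phi(b)\rangle .
$$

In three terms of (2), the first argument $a$ is $Y$ or $Y^*$. It has mean zero and is independent of $\nabla\phi(b)$, which is integrable by (3). The inner product therefore has mean zero, giving

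$$
\text{noise}=\mathbb E\phi(Y),\qquad
\text{expected risk}=\mathbb E\phi(Y)+\mathbb E\psi(\bar q),\qquad
\text{average bias}=\mathbb E\psi(\mathring q_I).
$$

In the other two terms, $a$ is a centroid. Average first over the variable that defines it: $I$ for $\bar q$, and $D$ for $\mathring q_i$. By (3), this replaces $\nabla\phi(b)$ with $\nabla\phi(a)$, leaving $\phi(a)-\langle a,\nabla\phi(a)\rangle=-\psi(a)$. Move this finite term across and average over the remaining variable:

$$
\mathbb E\psi(\bar q)+\text{diversity}\;=\;\mathbb E\psi(q_I)\;=\;\mathbb E\psi(\mathring q_I)+\text{average variance}.
$$

Adding $\mathbb E\phi(Y)$ to both ends gives (2). $\blacksquare$
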